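\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref,cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pred}{Pred}
\DeclareMathOperator{\score}{SCORE}

\title{Wide Embeddings: When JEPAs Learn the Data Density\\ and When They Learn a Power of It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
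JEPA-SCORE, the log-volume of the encoder's Jacobian in a Joint Embedding Predictive Architecture (JEPA), was proposed by Balestriero et al.\ as an estimate of the log-density $\log p$ of the data. Its derivation is a change of variables. That argument needs an encoder that does not fold, and it does not apply when the embedding dimension $K$ is much larger than the data dimension $d$. We determine the score of such wide encoders from the training loss alone, as $K\to\infty$ and the view noise $\eps\to0$. There is a critical width $K_\eps=\eps^{-2d/(d+2)}$. Below it, every optimal normalized encoder with a second-moment penalty has Jacobian volume $(1+o(1))\,c_dKp$, with an explicit constant $c_d$. Neither Gaussianity nor injectivity is assumed. The threshold is sharp: we compute the score through the whole transition, after which the volume is proportional to $p^{d/(d+2)}$. The same exponent holds for InfoNCE and for LeJEPA when $K\gg K_\eps$. For the view-averaged Jacobian, all of these laws hold at every near-optimal encoder.
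\end{abstract}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
anti-collapse term & width & JEPA-SCORE & \\
\midrule
second moment & $K\ll K_\eps$ & $\log p+\log(c_dK)$ & \cref{thm:main}\\
second moment & $K\sim\theta K_\eps$ & explicit, slope in $[\frac d{d+2},1)$ against $\log p$ & \cref{thm:cross}\\
pairwise, InfoNCE, SIGReg & $K\gg K_\eps$ & $\frac d{d+2}\log p+{\rm const}$ & \cref{thm:univ}\\
\bottomrule
\end{tabular}
\caption{\small What the Jacobian of a wide JEPA measures. In every row the limiting score orders the data by density. Only in the first row is it calibrated.}
\end{table}

\section{Introduction}

A JEPA trains an encoder $f$ so that two views of a sample have mutually predictable embeddings, while an anti-collapse term spreads the embeddings out. Balestriero, Ballas, Rabbat and LeCun \cite{source} argued that such an encoder also stores the density $p$ of the clean samples $\mu$. Their Theorem~1 asserts that, at optimality,
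\begin{equation}\label{eq:source}
p(\mu)\propto\E_T\Big[1\Big/\prod\nolimits_k\sigma_k(J_f(\mu,T))\Big]^{-1},
\end{equation}
where $T$ is the augmentation and the $\sigma_k$ are the singular values of the Jacobian. The resulting {\bf JEPA-SCORE} has since been used to guide diffusion models \cite{park} and to analyze single-cell data \cite{karin}.

The argument for \eqref{eq:source} changes variables onto an exactly Gaussian, or exactly uniform, embedding. It is incomplete when the encoder folds, since several preimages then share one output density (see, e.g., \cite{mikulasch}). Folding is excluded when the latent law already matches the target law and the views are adapted to it \cite{klindt,nicollier}. In the other direction, \c{C}elik and G\"olo\u{g}lu \cite{celik} prove that, for one-dimensional inputs and outputs, the slope of a stationary encoder for the small-noise form of the LeJEPA loss \cite{lejepa} is at most a constant times $1/p$. They also observe inverted rankings in trained models. None of these results identifies the score when $K\gg d$. In that case a smooth invariant encoder maps the data to a $d$-dimensional set, so its output cannot be Gaussian or uniform. This raises a first question.
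\begin{center}
{\em Does a wide JEPA learn the data density, although no change of variables applies?}
\end{center}
It does, provided $K\ll K_\eps$ (\cref{thm:main}). The reason is a counting argument. The $K$ coordinates of $f$ are nearly orthonormal, and their squares have a constant sum, so they must supply $Kp(x)$ independent oscillations per unit volume near $x$. The prediction term selects the slowest ones. These fill a frequency ball of volume $Kp(x)$, whose radius sets every tangential singular value. The conclusion is stronger than \eqref{eq:source}: it gives the constant of proportionality and the individual singular values. A second question follows.
\begin{center}
{\em Do all widths and all anti-collapse terms lead to the same density?}
\end{center}
They do not. \Cref{thm:cross} shows that \eqref{eq:source} fails for every nonconstant $p$ once $K$ is comparable to $K_\eps$, and gives the formula that replaces it. \Cref{thm:univ} shows that a large class of losses learns $p^{d/(d+2)}$ when $K\gg K_\eps$.

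Several ideas come from elsewhere. The counting argument is that of Thomas--Fermi theory, where it gives the kinetic energy of fermions with a given density \cite{gottschling,lls}. Our frequency profiles are Wigner measures \cite{lions}. The spectral view of self-supervised losses is developed in \cite{haochen}, and metrics induced by eigenfunction embeddings are studied in \cite{bbg}. Normalized isotropic embeddings are real analogues of Donaldson's balanced embeddings \cite{donaldson}. The exponent $d/(d+2)$ is familiar from optimal quantization \cite{graf}. What we add is the convergence of the Jacobian itself, at a typical sample, for optimizers of the two-view loss, together with the threshold and the limit laws.

\section{JEPA-SCORE for Wide Encoders}

\Cref{sec:prelim} fixes the model and reduces the prediction term to a Dirichlet energy. \Cref{sec:profile} relates that energy and the anti-collapse term to local frequencies. \Cref{sec:main} states the theorems.

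\subsection{Preliminaries: The Prediction Term Controls a Smoothed Jacobian}\label{sec:prelim}

{\bf Data assumption.}~The generator $\mu$ has a smooth positive density $p$ on a smooth, compact, connected manifold $M\subset\R^D$ without boundary, of dimension $d\ge1$. A view is
\[
V=(X,T),\qquad X=\mu+\eps Z,\qquad Z\sim\mathcal N(0,I_D),\qquad T\sim p_T,
\]
with $\mu,Z,T$ independent. The law $p_T$, on a Euclidean space, is arbitrary, so $T$ may be a large transformation. We write $V'$ for a second view of the same generator, with fresh $Z$ and $T$, and $W$ for an independent copy of $V$. An encoder is any measurable map $f(x,t)$ into the unit sphere of $\R^K$. The network may see any injective rendering of $V$, which we absorb into $f$. Jacobians are taken in $x$.

The model of \cite{source} corresponds to $\eps=0$, and some noise is necessary. Let $p$ be uniform on the unit circle. Map the first third of the circle once around the circle at constant speed, and do the same with the other two thirds. This encoder is exactly uniform and ignores $T$, yet its score takes the two values $\log3$ and $\log\frac32$.

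{\bf Loss.}~We study the population loss
\begin{equation}\label{eq:loss}
\cL(f,\Pred)=\underbrace{\tfrac12\E|\Pred(f(V))-f(V')|^2}_{\cI}+\cD(f).
\end{equation}
For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. Put $C_f=\E f(V)f(V)^\top$. Our first anti-collapse term is a second-moment penalty in the style of \cite{vicreg,haochen},
\[
\cD_{\rm cov}(f)=\lambda|C_f-I/K|^2=\lambda\,\E\ip{f(V)}{f(W)}^2-\lambda/K,\qquad\lambda>0.
\]
All limits are along an arbitrary sequence with $K\to\infty$ and $\eps\to0$, everything else being fixed. We call $f$ {\em optimal} if it minimizes $\cL(\cdot,{\rm Id})$. We call it {\em near-optimal} if $\cL(f,\Pred)\le(1+o(1))\inf\cL(\cdot,{\rm Id})$ for some measurable predictor. This includes joint minimizers over any class of predictors that contains the identity.

{\bf Smoothing.}~Define
\[
\bar f(x)=\E f(x+\eps Z,T),\qquad m(x)=\E[\bar f(\mu)\mid X=x],\qquad u(x)=\E\,m(x+\eps Z).
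\]
The {\em view-averaged Jacobian} is $\bar J_f(x)=\eps^{-1}\E[f(x+\eps Z,T)Z^\top]$, the Jacobian of $\bar f$. For Lipschitz $f$ it equals $\E J_f(x+\eps Z,T)$. Averaging is unavoidable for near-optimal encoders, because a tiny rapid oscillation changes $J_f$ while barely changing the loss.

\begin{lemma}\label{lem:smooth}
Let $|f|\le1$ and let the predictor be arbitrary. Then
\begin{enumerate}
\item[(a)] $\eps^2\E|J_u(\mu)|^2+\frac12\E|f(V)-m(X)|^2\le\cI$ and $\eps^2\E|\bar J_f(\mu)-J_u(\mu)|^2\le\E|f(V)-m(X)|^2$;
\item[(b)] $\E|f(V)|^2-\E|u(\mu)|^2\le3\cI$;
\item[(c)] $C_u:=\E u(\mu)u(\mu)^\top\preceq C_f$, and $\E\psi(\ip{u(\mu)}{u(\mu')})\le\E\psi(\ip{f(V)}{f(W)})$ for convex $\psi$ and independent generators $\mu,\mu'$.
\end{enumerate}
(Proof in \cref{proof:smooth}.)
\end{lemma}

\subsection{Local Frequencies Determine the Jacobian}\label{sec:profile}

We use coordinates in which $p$ becomes Lebesgue measure. Locally, these are obtained by replacing the first coordinate of a chart by the integral of the density along it. Cover $M$ by finitely many coordinate balls, each relatively compact in such a chart. Remove from each ball the closures of the earlier ones, and translate the images apart. This gives a bounded open set $\Omega\subset\R^d$ of volume one and a diffeomorphism $\Psi$ from $\Omega$ onto a full-measure subset of $M$, which sends Lebesgue measure to $p$. We identify functions on $M$ and on $\Omega$, and write $\nabla$ for the Jacobian in $y\in\Omega$. The matrix $A=(\nabla\Psi^\top\nabla\Psi)^{-1}$ is uniformly continuous, bounded and uniformly positive, and $\det A=p^2$. With $\Pi_\mu$ the orthogonal projection onto the tangent space at $\mu$, put, for a length scale $h>0$,
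\[
\En_h(u)=h^2\,\E|J_u(\mu)\Pi_\mu|^2=h^2\!\int_\Omega\tr(\nabla u\,A\,\nabla u^\top),\qquad k_h(y,z)=\ip{u(y)}{u(y+hz)}.
\]
Here $(y,z)\in\Omega\times\R^d$, and $u=0$ outside $\Omega$. If $\psi(0)=0$, then
\begin{equation}\label{eq:kernel}
\iint\psi(k_h)=h^{-d}\,\E\psi(\ip{u(\mu)}{u(\mu')}),\qquad\text{so in particular}\quad\|k_h\|_2^2=h^{-d}\tr C_u^2.
\end{equation}

A {\em profile} is a function $n\in L^2(\Omega\times\R^d)$ such that $n(y,\cdot)$ is an even probability density for almost every $y$. It describes the frequencies $\xi$ present near $y$. The corresponding frequency in the metric of $M$ is $\eta=A(y)^{1/2}\xi$, so that $d\eta=p\,d\xi$. We set
\[
\check n(y,z)=\int e^{2\pi i\xi\cdot z}n\,d\xi,\qquad S_n(y)=4\pi^2\!\int\xi\xi^\top n\,d\xi,\qquad\En(n)=\int_\Omega\tr(AS_n)=4\pi^2\!\iint|\eta|^2n\,d\xi\,dy.
\]

\begin{lemma}\label{lem:profile}
Let $h\to0$ and let $u=u_h\in C^1(\Omega;\R^K)$ satisfy $|u|\le1$, $\int|u|^2\to1$ and $\En_h(u)=O(1)$. Suppose that $k_h\to\check n$ weak-$*$ in $L^\infty$ for some $n\in L^2$.
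\begin{enumerate}
\item[(a)] The function $n$ is a profile, and $\liminf\En_h(u)\ge\En(n)$.
\item[(b)] If $\|k_h\|_2=O(1)$, $C_u\preceq C$ and $b\ge0$, then $\iint(n-b)_+^2\le\liminf h^d\,|h^{-d}C-bI_K|^2$.
\item[(c)] If $\En_h(u)\to\En(n)$ and $k_h\to\check n$ in $L^1$ on bounded sets, then $h^2\nabla u^\top\nabla u\to S_n$ in measure.
\end{enumerate}
(Proof in \cref{proof:profile}.)
\end{lemma}

Part (b) says that a nearly isotropic second moment caps the weight of each frequency. Part (c) excludes small-scale oscillation of the singular values. This is needed because the log-volume is not continuous under weak convergence.

\subsection{JEPA-SCORE: The Density Learned at Each Width}\label{sec:main}

We say that a random $K\times D$ matrix $J$ has {\em stretch} $s$, where $s$ is a positive function on $M$ depending on $K$ and $\eps$, if
\[
s(\mu)^{-2}J^\top J-\Pi_\mu\to0\quad\text{in probability}.
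\]
Then the top $d$ singular values of $J$ are $(1+o_P(1))s(\mu)$, and the others are $o_P(s(\mu))$. So $J$ reveals the dimension and the tangent space. We cut the score at this gap:
\[
\score(J):=\sum_{k\le d}\log\sigma_k(J)=d\log s(\mu)+o_P(1).
\]
Let $\omega_d$ be the volume of the unit ball of $\R^d$, and put
\[
K_\eps=\eps^{-2d/(d+2)},\qquad c_d=\frac{(2\pi)^d}{\omega_d\,(d+2)^{d/2}}.
\]

\begin{theorem}\label{thm:main}
Let $\cD=\cD_{\rm cov}$. Optimal encoders exist for all $K$ and $\eps>0$. Suppose that $K/K_\eps\to0$, and put $s=(c_dKp)^{1/d}$.
\begin{enumerate}
\item[(i)] Every optimal encoder agrees almost surely with a $C^1$ function of $x$ alone on an open set that contains $\mu$ and $X$ with probability tending to one. For this version, $J_f(\mu,T)$ and $J_f(X,T)$ have stretch $s$.
\item[(ii)] For every near-optimal encoder, $\bar J_f(\mu)$ has stretch $s$.
\end{enumerate}
In particular, for each of these Jacobians,
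\begin{equation}\label{eq:main}
\score(J)=\log p(\mu)+\log(c_dK)+o_P(1).
\end{equation}
(Proof in \cref{proof:main}.)
\end{theorem}

By (i), the right side of \eqref{eq:source}, cut at $k\le d$, equals $(1+o_P(1))\,c_dKp(\mu)$. The constant does not depend on $M$, $p$, $p_T$, $\lambda$ or $\eps$, so the encoder yields a normalized density. The embeddings are also Gaussian in a weak sense. The proof gives $\tr C_f^2\to0$, and together with $|f|=1$ this makes most one-dimensional projections of $\sqrt Kf(V)$ asymptotically standard normal \cite{df84}.

{\bf The transition.}~Suppose now that $K/K_\eps\to\theta\in(0,\infty]$, and put $\beta=4\pi^2/\lambda$. For $b\ge0$, define $r=r_b>0$ on $M$ by
\begin{equation}\label{eq:r}
\omega_dr^d\Big(b+\frac{\beta r^2}{d+2}\Big)=p.
\end{equation}
The integral $\int_M\omega_dr_b^d$, taken against the volume of $M$, decreases continuously and strictly from a value $\theta_c$ to $0$ as $b$ runs over $[0,\infty)$. If $\theta<\theta_c$, choose $b$ so that it equals $\theta$. Otherwise take $b=0$.

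\begin{theorem}\label{thm:cross}
Let $\cD=\cD_{\rm cov}$ and $K/K_\eps\to\theta\in(0,\infty]$. Then (i) and (ii) of \cref{thm:main} hold with
\begin{equation}\label{eq:s}
s^2=K_\eps^{2/d}\,\frac{4\pi^2r^2}{d+2}\cdot\frac{b+\beta r^2/(d+4)}{b+\beta r^2/(d+2)}.
\end{equation}
As a function of $\log p$, the limiting score $d\log s$ has slope in $(\frac d{d+2},1)$ if $\theta<\theta_c$, and slope exactly $\frac d{d+2}$ if $\theta\ge\theta_c$. Consequently, for nonconstant $p$, the score equals $\log p(\mu)+o_P(1)$ up to a deterministic constant if and only if $K/K_\eps\to0$. (Proof in \cref{proof:cross}.)
\end{theorem}

{\bf Other anti-collapse terms.}~Let $\kappa\in C^2[-1,1]$ satisfy $\kappa(0)=0$, $\kappa'(0)\ge0$ and $\kappa''>0$. Fix $\tau>0$, and let $a$ be uniform on the unit sphere of $\R^K$. Consider
\begin{align*}
\cD_\kappa(f)&=\E\,\kappa(\ip{f(V)}{f(W)}),&&\text{(pairwise)}\\
\cD_{\rm NCE}(f)&=\tau\,\E_V\log\E_W\,e^{\ip{f(V)}{f(W)}/\tau},&&\text{(InfoNCE)}\\
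\cD_{\rm SIG}(f)&=\lambda\,\E_a\int_\R\big|\E_Ve^{it\sqrt K\ip a{f(V)}}-e^{-t^2/2}\big|^2e^{-t^2/2}\,dt.&&\text{(SIGReg)}
\end{align*}
With the identity predictor, the second choice makes \eqref{eq:loss} an increasing affine function of InfoNCE with infinitely many negatives \cite{wang}. The third gives the population LeJEPA loss \cite{lejepa}. As in LeJEPA, for $\cD_{\rm SIG}$ we drop the sphere constraint, allow all square-integrable encoders, and use the identity predictor.

\begin{theorem}\label{thm:univ}
Let $K/K_\eps\to\infty$, and let $\cD$ be $\cD_\kappa$, $\cD_{\rm NCE}$ or $\cD_{\rm SIG}$. There is a constant $a_\cD>0$, depending only on $d$ and on $\kappa$, $\tau$ or $\lambda$ respectively, such that $\bar J_f(\mu)$ has stretch $a_\cD(p/\eps^2)^{1/(d+2)}$ for every near-optimal encoder. Hence
\[
\score(\bar J_f(\mu))=\frac d{d+2}\log p(\mu)+\log(a_\cD^dK_\eps)+o_P(1).
\]
For $\cD_\kappa$, any optimal encoder also satisfies (i) of \cref{thm:main} with this stretch. (Proof in \cref{proof:univ}.)
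\end{theorem}

{\bf Conclusion.}~A wide JEPA learns the data density below the critical width. Far above that width, its score must be multiplied by $(d+2)/d$ to estimate $\log p$ up to a constant. The projections of the embedding are asymptotically Gaussian in both cases, so Gaussianity tests of this kind cannot certify calibration. Our results are limit theorems for population losses and unrestricted encoders, at fixed $d$ and without rates. They concern samples on or near the data manifold, with vanishing noise on the generator. They make no claim about out-of-distribution inputs, and they are consistent with the inversions found in \cite{celik}.

\appendix
\section{Proofs}

To prove a convergence statement, it suffices to show that every subsequence has a further subsequence along which it holds. We therefore pass to subsequences freely. The variance of a vector is the trace of its covariance.

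For $\kappa$ as in \cref{sec:main}, put $\kappa_2(\rho)=\kappa(\rho)-\kappa'(0)\rho$ and $\Un(n)=\iint\kappa_2(\check n)$. For some $c>0$, the function $\kappa_2(\rho)-c\rho^2$ is convex and nonnegative. Moreover,
\begin{equation}\label{eq:kappa}
|\kappa_2(\rho)-\kappa_2(\rho')|\le\|\kappa''\|_\infty(|\rho|+|\rho'|)\,|\rho-\rho'|,\qquad
\cD_\kappa(f)=\kappa'(0)|\E f|^2+\E\kappa_2(\ip{f(V)}{f(W)}).
\end{equation}

\subsection{Proof of \cref{lem:smooth}}\label{proof:smooth}

\begin{proof}
Let $Pf=\E[f(V')\mid V]=m(X)$. The operator $P$ is the contraction $f\mapsto\bar f(\mu)$ followed by its adjoint, so $0\preceq P\preceq1$ on $L^2$. No function of $V$ predicts $f(V')$ better than the conditional mean. Hence $\cI\ge\frac12\ip f{(1-P^2)f}$.

The coordinates of $Z$ are orthonormal and centered. Bessel's inequality therefore gives, for every square-integrable $g$,
\begin{equation}\label{eq:bessel}
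\eps^2\E|\bar J_g(\mu)|^2\le\E\Var(g(V)\mid\mu)=\ip g{(1-P)g}.
\end{equation}
Taking $g=m$ gives $\eps^2\E|J_u|^2\le\ip f{P^2(1-P)f}$. The first claim of (a) now follows from the spectral theorem and
\[
\tfrac12(1-t^2)-t^2(1-t)-\tfrac12(1-t)^2=t(1-t)^2\ge0,\qquad0\le t\le1.
\]
Taking $g=f-m$ gives the second claim.

For (b), note that $\E|u(\mu)|^2=\ip f{P^3f}$ and $1-t^3\le\frac32(1-t^2)$ on $[0,1]$.

For (c), draw $X$ given $\mu$, draw a new generator from the posterior given $X$, and let $V''$ be a view of it. Then $V''$ has the law of $V$, and $u(\mu)=\E[f(V'')\mid\mu]$. Apply Jensen's inequality to one copy of this construction, and then to two independent copies.
\end{proof}

\subsection{Proof of \cref{lem:profile}}\label{proof:profile}

\begin{proof}
{\bf (a)}~Let $\chi$ be a real function in $C_c^\infty(\Omega)$, or the indicator of a cube $Q\Subset\Omega$. Put
\[
n_{h,\chi}(\xi)=h^{-d}\,|\widehat{\chi u}(\xi/h)|^2,\qquad n_\chi(\xi)=\int\chi(y)^2n(y,\xi)\,dy.
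\]
The inverse Fourier transform of $n_{h,\chi}$ is $\int\chi(y)\chi(y+hz)k_h(y,z)\,dy$, which converges weak-$*$ to that of $n_\chi$. Thus $n_{h,\chi}\to n_\chi$ as distributions, and $n_\chi\ge0$. Differentiating along dyadic cubes gives $n\ge0$. Since $\check n$ is real, $n$ is even in $\xi$.

For smooth $\chi$ and $v\in\R^d$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
4\pi^2\!\int(v\cdot\xi)^2n_{h,\chi}\,d\xi=h^2\!\int|\partial_v(\chi u)|^2=h^2\!\int\chi^2|\nabla u\,v|^2+O(h).
\end{equation}
The measures $n_{h,\chi}\,d\xi$ are therefore tight, and $\int n_\chi=\lim\int\chi^2|u|^2=\int\chi^2$. As $\chi$ is arbitrary, $n$ is a profile.

Let $\mathsf M$ be any vague limit on $\Omega$ of the matrix-valued measures $h^2\nabla u^\top\nabla u\,dy$. By \eqref{eq:planch} and lower semicontinuity of second moments, $\mathsf M\succeq S_n\,dy$. Along the corresponding subsequence,
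\begin{equation}\label{eq:M}
\liminf\En_h(u)\ge\int\tr(A\,d\mathsf M)\ge\En(n).
\end{equation}

{\bf (b)}~This is a Berezin--Lieb type argument. Let $\psi(t)=(t-b)_+^2$, and let $\Gamma$ be the operator on $L^2(\Omega)$ with kernel $h^{-d}\ip{u(y)}{u(y')}$. Its nonzero eigenvalues are those of $h^{-d}C_u$. Since $\psi$ is nondecreasing and $\psi(0)=0$,
\[
\tr\psi(\Gamma)\le\tr\psi(h^{-d}C)\le|h^{-d}C-bI_K|^2.
\]
Let $Q$ run over the dyadic cubes of side $\ell$ with closure in $\Omega$. For each $\zeta\in[0,1]^d$, the functions $e_{Q,j}=\ell^{-d/2}1_Q\,e^{2\pi i(j+\zeta)\cdot y/\ell}$, $j\in\mathbb Z^d$, are orthonormal, and
\[
\ip{e_{Q,j}}{\Gamma e_{Q,j}}=\ell^{-d}\,n_{h,1_Q}(h(j+\zeta)/\ell).
\]
Jensen's inequality gives $\tr\psi(\Gamma)\ge\sum_{Q,j}\psi(\ip{e_{Q,j}}{\Gamma e_{Q,j}})$. Averaging over $\zeta$, we get
\[
h^d\tr\psi(\Gamma)\ge\sum_Q\ell^d\!\int\psi(\ell^{-d}n_{h,1_Q})\,d\xi.
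\]
The functions $n_{h,1_Q}$ are bounded in $L^2$, so they converge weakly in $L^2$. By convexity, the limit inferior of the right side is at least $\sum_Q\ell^d\int\psi(\ell^{-d}n_{1_Q})\,d\xi$. As $\ell\to0$, the averages $\ell^{-d}n_{1_Q}$ converge to $n$ almost everywhere, and Fatou's lemma gives (b).

{\bf (c)}~Equality in \eqref{eq:M} and $A\succ0$ force $\mathsf M=S_n\,dy$. Put
\[
\Delta_z(y)=u(y+hz)-u(y),\qquad\gamma_z(y)=\sqrt{2-2\check n(y,z)},\qquad q_z(y)=\sqrt{z^\top S_n(y)z}.
\]
Along a subsequence, $|\Delta_z|\to\gamma_z$ in $L^2(\Omega)$ for almost every $z$, because $|u|\to1$ and $k_h\to\check n$ strongly. Fix such a $z$ and cubes $Q'\Subset Q\Subset\Omega$. For small $h$ and $y\in Q$, the vector $\Delta_z(y)$ is the mean of $h\nabla u(y+thz)z$ over $t\in[0,1]$. Hence
\[
\int_0^1\!\!\int_Q|h\nabla u(y+thz)z-\Delta_z(y)|^2\,dy\,dt=\int_0^1\!\!\int_{Q+thz}|h\nabla u\,z|^2\,dy\,dt-\int_Q|\Delta_z|^2\longrightarrow\int_Q(q_z^2-\gamma_z^2).
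\]
The reverse triangle inequality and the continuity of translations in $L^2$ give
\[
\limsup\int_{Q'}(|h\nabla u\,z|-\gamma_z)^2\le\int_Q(q_z^2-\gamma_z^2).
\]
Since $2-2\cos t\le t^2$, we have $\gamma_z\le q_z$, and so $(q_z-\gamma_z)^2\le q_z^2-\gamma_z^2$. Therefore
\[
\limsup\int_{Q'}(|h\nabla u\,z|-q_z)^2\le4\int_Q(q_z^2-\gamma_z^2).
\]
The left side is homogeneous of degree two in $z$. The right side is $o(|z|^2)$ as $z\to0$, by dominated convergence and $\En(n)<\infty$. By Fubini's theorem, almost every ray contains admissible $z$ arbitrarily close to $0$. So the left side vanishes for almost every direction. Choosing finitely many such directions $v$ whose matrices $vv^\top$ span the symmetric matrices proves (c).
\end{proof}

\subsection{Encoders That Realize a Profile}

Let $\pr$ be a measurable nearest-point projection onto $M$. It is smooth near $M$, with Jacobian $\Pi_\mu$ at $\mu\in M$. Let $N_\eps$ be the $\sqrt\eps$-neighborhood of $M$, and let $\PP_x$ be the law of $\mu$ given $X=x$. The event $|\eps Z|>\sqrt\eps$ has probability $O(\eps^j)$ for every $j$; we call such events negligible. We need two facts.
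\begin{enumerate}
\item[(F1)] On the event $X\in N_\eps$, the point $\pr X$ has density $(1+O(\eps))\,p$.
\item[(F2)] Uniformly in $x\in N_\eps$, the moments of $(\mu-\pr x)/\eps$ under $\PP_x$ approach those of $\mathcal N(0,\Pi_{\pr x})$, and $d\PP_{\pr x}/d\PP_x\to1$ in $L^4(\PP_x)$.
\end{enumerate}
To see them, write $x=x_0+\nu$ with $x_0=\pr x$. Since $M$ is smooth and compact, $\ip\nu{x_0-\mu}=O(|\nu||x_0-\mu|^2)$ for all $\mu\in M$. Thus
\[
|x-\mu|^2=|\nu|^2+(1+O(|\nu|))\,|x_0-\mu|^2.
\]
Substituting $\mu=\exp_{x_0}(\eps\zeta)$ and using Gaussian domination gives (F2). It also shows that the density of $X$ at $x$ is
\[
(2\pi\eps^2)^{-(D-d)/2}\,e^{-|\nu|^2/2\eps^2}\,p(x_0)\,(1+O(\eps+|\nu|)).
\]
Integrating over $\nu$, with the tubular volume factor $1+O(|\nu|)$, gives (F1).

\begin{lemma}\label{lem:trial}
Use the identity predictor.
\begin{enumerate}
\item[(a)] Let $h=K^{-1/d}$ and $n_0=1\{\omega_d|\eta|^d\le p\}$. There are encoders with $\cI\le\eps^2h^{-2}(\En(n_0)+o(1))$ and $|C_f-I/K|^2=O(\eps^2)$.
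\item[(b)] Let $h=K_\eps^{-1/d}$, so that $\eps^2h^{-2}=h^d$. Let $n=N(p,\eta)\,1\{|\eta|\le r(p)\}$ be a profile, with $N$ and $r>0$ continuous. Suppose that $\liminf Kh^d\ge\int_M\omega_dr(p)^d$. There are encoders with
\[
\cI\le h^d(\En(n)+o(1)),\qquad\E\kappa_2(\ip{f(V)}{f(W)})\le h^d(\Un(n)+o(1)).
\]
If $N$ vanishes for $\eta$ near $0$, they also satisfy $|\E f|^2=o(h^d)$.
\end{enumerate}
\end{lemma}

Transporting orthonormal functions and using plane waves in boxes are classical devices of density functional theory \cite{march,gottschling,lls}.

\begin{proof}
We take $f(x,t)=F(\pr x)$, where $F$ is a $C^1$ map from $M$ to the sphere. Suppose that $h^2|dF(v)|^2\le B(v,v)+o(1)|v|^2$ uniformly, for a fixed continuous field $B$ of quadratic forms on $M$. Then
\begin{equation}\label{eq:upper}
\cI=\E\Var(f(V)\mid\mu)\le\E|F(\pr X)-F(\mu)|^2\le\eps^2h^{-2}(\E\tr B_\mu+o(1)).
\end{equation}
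For the last step, discard a negligible event, integrate the derivative of $F\circ\pr$ along the segment from $\mu$ to $X$, and use Jensen's inequality and dominated convergence.

{\bf (a)}~Multiply the metric of $M$ by $p^{2/d}$. The new metric $\tilde g$ has volume measure $p$. Let $\varphi_k$ be its real orthonormal Laplace eigenfunctions, in increasing order of eigenvalue. The local Weyl law with derivatives \cite{hormander,xu} states that, uniformly on $M$, the sums over eigenvalues at most $\Lambda^2$ satisfy
\begin{gather*}
\sum\varphi_k^2=\frac{\omega_d\Lambda^d}{(2\pi)^d}+O(\Lambda^{d-1}),\qquad\sum\varphi_k\,d\varphi_k=O(\Lambda^d),\\
\sum d\varphi_k\otimes d\varphi_k=\frac{\omega_d\Lambda^{d+2}}{(2\pi)^d(d+2)}\,\tilde g+O(\Lambda^{d+1}).
\end{gather*}
For $d=1$ this is a direct computation with sines and cosines. Let $\Lambda^2$ be the $K$-th eigenvalue. Comparing $\Lambda$ with $\Lambda-1$ and using Cauchy--Schwarz shows that the same estimates hold for the sums over $k\le K$.

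Put $\varphi=(\varphi_1,\dots,\varphi_K)$, $q=|\varphi|^2/K$ and $F_1=\varphi/|\varphi|$. Then $q=1+O(h)$, $dq=O(1)$, and
\[
\int_MF_1F_1^\top qp=I/K,\qquad h^2|dF_1(v)|^2\le\Big(\frac{4\pi^2\omega_d^{-2/d}}{d+2}+o(1)\Big)\tilde g(v,v).
\]
We remove $q$ by Moser's flow \cite{moser}. The function $1-q$ has mean zero under $p$, so we can solve $\Delta_{\tilde g}w=1-q$ with $w$ of mean zero. Since $\|q-1\|_{C^{0,1/2}}=O(h^{1/2})$, the Schauder estimate gives $\|w\|_{C^2}=O(h^{1/2})$. The vector field $\operatorname{grad}_{\tilde g}w/(1+t(q-1))$ is then $O(h^{1/2})$ in $C^1$. Its time-one flow $\Theta$ is $(1+o(1))$-Lipschitz for $\tilde g$. By the continuity equation, $\Theta$ sends $p$ to $qp$.

Thus $F=F_1\circ\Theta$ satisfies $\E F(\mu)F(\mu)^\top=I/K$, and \eqref{eq:upper} applies with $B(v,v)=\frac{4\pi^2}{d+2}(p/\omega_d)^{2/d}|v|^2$. Here $\E\tr B=\En(n_0)$. By (F1), $C_f$ lies between $(1\pm O(\eps))I/K$, up to the contribution of a negligible event. This gives the second bound.

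{\bf (b)}~Fix $\delta>0$. Below, $o_\delta(1)$ denotes a quantity that vanishes when first $h\to0$ and then $\delta\to0$. Choose finitely many disjoint cubes $Q\Subset\Omega$, of a common side $\ell\le\delta$ and total volume at least $1-\delta/2$. Choose $\vartheta_Q\in C_c^\infty(Q;[0,\pi/2])$ so that
\[
w_Q=\sin\vartheta_Q,\qquad w_0=\cos\textstyle\sum_Q\vartheta_Q
\]
satisfy $\int w_0^2\le\delta$. These functions are smooth on $M$, and $w_0^2+\sum w_Q^2=1$.

Let $n_Q$ be the profile at the center of $Q$. Put $\xi_j=hj/\ell$ for $j\in\mathbb Z^d$, and let $\nu_j\propto n_Q(\xi_j)$ sum to one. Define the unit vector
\[
F_Q(y)=\big(\sqrt{\nu_j}\,e^{2\pi ij\cdot y/\ell}\big)_{j:\,\nu_j>0}.
\]
Its coordinates $j$ and $-j$ are conjugate. So it lies in a real space whose dimension is the number of indices. Let $F_0$ be the map from (a) in dimension $K_0=\lceil\delta^{1/2}h^{-d}\rceil$, and put
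\[
F=w_0F_0\oplus\bigoplus\nolimits_Qw_QF_Q.
\]

{\em Prediction term.} Each block has unit norm, so
\[
|dF(v)|^2=w_0^2|dF_0(v)|^2+\sum w_Q^2|dF_Q(v)|^2+O_\delta(|v|^2).
\]
We have $h|dF_0|=O(1)$. The constant matrix $h^2\nabla F_Q^\top\nabla F_Q=4\pi^2\sum\nu_j\xi_j\xi_j^\top$ converges to the value of $S_n$ at the center of $Q$. Hence \eqref{eq:upper} gives $\cI\le h^d(\En(n)+o_\delta(1))$.

{\em Pairwise term.} We have $\ip{F_Q(y)}{F_Q(y+hz)}=\phi_h(z):=\sum\nu_je^{2\pi i\xi_j\cdot z}$. Let $R_h$ be the period cell of $\phi_h$ centered at $0$. Riemann sums give $\phi_h\to\check n_Q$ pointwise and
\[
\int_{R_h}\phi_h^2=(\ell/h)^d\sum\nu_j^2\to\int n_Q^2.
\]
Hence $\phi_h1_{R_h}\to\check n_Q$ in $L^2$. By periodicity and \eqref{eq:kappa},
\[
h^{-d}\iint_{Q\times Q}\kappa_2(\ip{F_Q(y)}{F_Q(y')})=|Q|\int_{R_h}\kappa_2(\phi_h)\to|Q|\int\kappa_2(\check n_Q).
\]
Multiplying the argument by $w_Q(y)w_Q(y')\in[0,1]$ only decreases $\kappa_2$. The second-moment matrix of $w_0F_0$ is at most $I/K_0$ and has trace at most $\delta$. So its kernel has squared $L^2(\Omega^2)$ norm at most $\delta/K_0\le\delta^{1/2}h^d$. Now \eqref{eq:kappa}, Cauchy--Schwarz and (F1) give $\E\kappa_2\le h^d(\Un(n)+o_\delta(1))$.

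{\em Mean.} Suppose that $N$ vanishes near $\eta=0$. Then $\nu_j=0$ unless $|j|$ is at least a constant times $1/h$, and $\nu_j=O_\delta(h^d)$. By Parseval's identity,
\[
\Big|\int w_QF_Q\Big|^2=\sum\nu_j|\widehat{w_Q}(j/\ell)|^2=o(h^d).
\]
Also $|\int w_0F_0|^2\le\delta/K_0$, by Cauchy--Schwarz. By (F1), $\E f=\int F+O(\eps)$, and $\eps^2=o(h^d)$. Hence $|\E f|^2=o_\delta(1)h^d$.

{\em Dimension.} Counting lattice points, $F$ uses at most $h^{-d}(\int_M\omega_dr^d+o_\delta(1))$ coordinates. Running the construction at a scale $(1+o_\delta(1))h$ makes this at most $K$, and preserves the three bounds. Pad with zeros, and let $\delta\to0$ slowly.
\end{proof}

\subsection{From a Profile to the Encoder's Jacobian}

If a profile $n$ is radial in $\eta$, then
\begin{equation}\label{eq:sn}
S_n=s_n^2A^{-1},\qquad s_n^2=\frac{4\pi^2}{d\,p}\int|\eta|^2n\,d\eta.
\end{equation}

\begin{lemma}\label{lem:finish}
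Let $h\to0$ and $\eps/h\to0$, and let $|f|\le1$ with $\E|f|^2\to1$. Let $n$ be a profile, radial in $\eta$, with $s_n$ positive and continuous on $M$. Suppose that $h^2\eps^{-2}\cI\to\En(n)$ and that $k_h\to\check n$ in $L^1$ on bounded sets. Then $\bar J_f(\mu)$ has stretch $s_n/h$. If, in addition, $f$ is optimal for some $\cD_\kappa$ and $\|C_f\|\to0$, then (i) of \cref{thm:main} holds with this stretch.
\end{lemma}

\begin{proof}
{\bf Step 1: the averaged Jacobian.}~By \cref{lem:smooth}(a),
\[
\En_h(u)+h^2\E|J_u(I-\Pi_\mu)|^2+\tfrac12h^2\E|\bar J_f-J_u|^2\le h^2\eps^{-2}\cI.
\]
\Cref{lem:smooth}(b) gives $\int|u|^2\to1$, so \cref{lem:profile} applies. By its part (a), the first term tends to $\En(n)$ and the other two tend to zero. By its part (c),
\[
h^2\nabla\Psi^\top J_u^\top J_u\nabla\Psi\to s_n^2\nabla\Psi^\top\nabla\Psi\quad\text{in measure}.
\]
Hence $J_u(\mu)$ and $\bar J_f(\mu)$ have stretch $s_n/h$.

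{\bf Step 2: an equation for optimal encoders.}~Extend $\kappa$ to a $C^2$ function on $\R$, and put $G(v)=\E\kappa(\ip v{f(W)})$. On the unit ball, $|\nabla G|$ and $\|\nabla^2G\|$ are bounded by
\[
\delta:=\kappa'(0)\|C_f\|^{1/2}+\|\kappa''\|_{L^\infty[-1,1]}\|C_f\|\to0.
\]
The loss is $1-\ip f{Pf}+\cD_\kappa(f)$. Replace $f$ by a fixed unit vector $v$ on an event $E$. Since $P\succeq0$, the loss changes by at most
\[
2\,\E\big[1_E\,(H_X(v)-H_X(f(V)))\big]+O(\PP(E)^2),\qquad H_x(v)=G(v)-\ip v{m(x)}.
\]
The law of $V$ has no atoms, so $E$ can be taken arbitrarily small. Letting $v$ range over a countable dense set, we find that $f(V)$ almost surely minimizes $H_X$ on the sphere.

Let $O=\{x:|m(x)|>\frac12\}$, an open set. For $x\in O$, any minimizer $v$ satisfies $\ip vm\ge|m|-2\delta$ and $m-\nabla G(v)=\alpha v$ for some scalar $\alpha$. Thus $\alpha\ge|m|-3\delta>0$ for small $\delta$, and
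\[
v=\frac{m(x)-\nabla G(v)}{|m(x)-\nabla G(v)|}.
\]
The right side is a contraction in $v$ on the unit ball. The solution is therefore unique, and it is $C^1$ in $x$ by the implicit function theorem. This is the required version of $f$. On $O$ it satisfies
\begin{equation}\label{eq:Jf}
J_f=\alpha^{-1}(I-ff^\top)(J_m-\nabla^2G(f)J_f),\qquad\alpha=|m-\nabla G(f)|.
\end{equation}

{\bf Step 3: the Jacobian of $m$.}~Differentiating the posterior gives $J_m(x)=\eps^{-2}\Cov_x(\bar f(\mu),\mu)$. Put $\varsigma(x)^2=\Var_x\bar f(\mu)$, so that $\E\varsigma(X)^2=\ip f{P(1-P)f}\le\cI$. By Cauchy--Schwarz and (F2),
\[
|J_m(x)|^2\le\eps^{-4}\|\Cov_x\mu\|\,\varsigma(x)^2\le(1+o(1))\,\eps^{-2}\varsigma(x)^2,\qquad x\in N_\eps.
\]
Everywhere, $|J_m|=O(\eps^{-2})$. Hence $h^2\E|J_m(X)|^2\le\En(n)+o(1)$. But $J_u(\mu)=\E[J_m(X)\mid\mu]$, and $h^2\E|J_u(\mu)|^2\to\En(n)$ by Step 1. It follows that $h^2\E|J_m(X)-J_u(\mu)|^2\to0$.

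Next let $Y=1-\ip{m(X)}{\bar f(\mu)}\in[0,2]$. Then $\E Y=1-\E|m(X)|^2\le3\cI=O(\eps^2/h^2)$, and
\[
m(X)^\top J_m(X)=-\eps^{-2}\,\E\big[Y(\mu-\E[\mu\mid X])^\top\,\big|\,X\big].
\]
We have $\|\mu-\E[\mu\mid X]\|_4\le2\|\mu-X\|_4=O(\eps)$. H\"older's inequality with exponents $4/3$ and $4$ gives
\[
h\,\E|m(X)^\top J_m(X)|=O\big(h\eps^{-1}(\eps/h)^{3/2}\big)=O\big((\eps/h)^{1/2}\big)\to0.
\]
We have shown that, at $x=X$ and in probability,
\begin{equation}\label{eq:three}
|m(x)|\to1,\qquad h\,(J_m(x)-J_u(\mu))\to0,\qquad h\,m(x)^\top J_m(x)\to0.
\end{equation}

{\bf Step 4: clean inputs.}~For $x\in N_\eps$, let $R=d\PP_{\pr x}/d\PP_x$. Then
\begin{align*}
m(\pr x)-m(x)&=\E_x[(R-1)(\bar f(\mu)-m(x))],\\
\eps^2(J_m(\pr x)-J_m(x))&=\E_x[(R-1)(\bar f(\mu)-m(x))(\mu-\E_{\pr x}\mu)^\top].
\end{align*}
By (F2) and H\"older's inequality, these are $o(1)\varsigma(x)$ and $o(\eps)\varsigma(x)$. Since $\varsigma(X)=O_P(\eps/h)$, the limits \eqref{eq:three} also hold at $x=\pr X$.

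At both points, then, $x\in O$ with probability tending to one, while $\alpha\to1$ and $f-m\to0$ in probability. As $h|J_m|=O_P(1)$, \eqref{eq:Jf} gives $h(J_f(x)-J_u(\mu))\to0$ in probability. This proves the claim for $J_f(X,T)$. By continuity of $s_n$ and $\Pi$, it also gives
\[
h^2J_f(x)^\top J_f(x)-s_n(x)^2\Pi_x\to0\quad\text{in probability, at }x=\pr X.
\]
By (F1), the laws of $\pr X$ and $\mu$ differ by $o(1)$ in total variation. So this limit, and the statement $\PP(x\in O)\to1$, also hold at $x=\mu$.
\end{proof}

\subsection{Proof of \cref{thm:main}}\label{proof:main}

\begin{proof}
{\bf Existence.}~Let $\phi_\eps$ be the density of $\eps Z$, and let $p_X$ be the density of $X$. On scalar functions, the map $f\mapsto\bar f(\mu)$ has squared Hilbert--Schmidt norm
\[
\iint\frac{p(\mu)\,\phi_\eps(x-\mu)^2}{p_X(x)}\,d\mu\,dx\le\int\sup_{\mu\in M}\phi_\eps(x-\mu)\,dx<\infty.
\]
So $P$ is compact. Take a minimizing sequence with $f_j\rightharpoonup g$ in $L^2$ and $C_{f_j}\to C$. Then the infimum of the loss is $1-\ip g{Pg}+\lambda|C-I/K|^2$.

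The integral of a bounded, measurable, compact-valued map into a finite-dimensional space, over an atomless probability space, is compact \cite{aumann}. Hence the pairs $(C_f,\ip f{Pg})$, over all encoders $f$, form a compact set. Some encoder therefore has $C_f=C$ and $\ip f{Pg}=\ip g{Pg}$. From $\ip{f-g}{P(f-g)}\ge0$ we get $\ip f{Pf}\ge\ip g{Pg}$, so $f$ is optimal.

{\bf The limit.}~Put $h=K^{-1/d}$. Then $K\eps^2h^{-2}=(K/K_\eps)^{1+2/d}\to0$, and in particular $\eps/h\to0$. Let $f$ be near-optimal. By \cref{lem:trial}(a),
\[
\limsup h^2\eps^{-2}\cI\le\En(n_0),\qquad K\tr C_f^2-1=K|C_f-I/K|^2=O(K\eps^2h^{-2})\to0.
\]
By \cref{lem:smooth} and \eqref{eq:kernel}, we have $\int|u|^2\to1$, $\En_h(u)\le h^2\eps^{-2}\cI$ and $\limsup\|k_h\|_2^2\le1$. Along a subsequence, $k_h$ converges to some $\check n$, weakly in $L^2$ and weak-$*$ in $L^\infty$. \Cref{lem:profile}(a) gives $\En(n)\le\liminf h^2\eps^{-2}\cI$. \Cref{lem:profile}(b), with $C=C_f$ and $b=1$, gives $n\le1$.

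Put $r=(p/\omega_d)^{1/d}$. Both $n(y,\cdot)$ and $n_0(y,\cdot)$ have mass one, so
\[
0\ge\En(n)-\En(n_0)=4\pi^2\iint(|\eta|^2-r^2)(n-n_0)\,d\xi\,dy.
\]
Since $0\le n\le1$, the integrand is nonnegative. Hence $n=n_0$ and $h^2\eps^{-2}\cI\to\En(n_0)$. Moreover $\|\check n_0\|_2^2=1\ge\limsup\|k_h\|_2^2$, so $k_h\to\check n_0$ strongly in $L^2$.

\Cref{lem:finish} now applies. Its second part applies to optimal encoders, because $\|C_f\|\to0$ and $\cD_{\rm cov}$ differs by a constant from $\cD_\kappa$ with $\kappa(\rho)=\lambda\rho^2$. Finally, \eqref{eq:sn} gives $s_{n_0}^2=4\pi^2r^2/(d+2)$, so $(s_{n_0}/h)^d=c_dKp$.
\end{proof}

\subsection{Proof of \cref{thm:cross}}\label{proof:cross}

\begin{proof}
Put $h=K_\eps^{-1/d}$, so that $\eps^2h^{-2}=h^d\to0$ and $Kh^d\to\theta$. Define
\[
n_*=\Big(b+\frac\beta2(r^2-|\eta|^2)\Big)1\{|\eta|\le r\}.
\]
This is a profile by \eqref{eq:r}. Its support has measure $\int_M\omega_dr^d\le\theta$, with equality if $b>0$. Read $b^2\theta$ as $0$ when $b=0$. Then
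\begin{equation}\label{eq:norm}
\|n_*\|_2^2=\iint(n_*-b)_+^2+2b-b^2\theta.
\end{equation}

Let $f$ be near-optimal. By \cref{lem:trial}(b) with $\kappa(\rho)=\lambda\rho^2$, the infimum of the loss is $O(h^d)$, and
\[
\cI+\lambda\tr C_f^2\le h^d\big(\En(n_*)+\lambda\|n_*\|_2^2+o(1)\big).
\]
Pass to a subsequence with $h^{-d}\cI\to e$, $h^{-d}\tr C_f^2\to q$ and $k_h\rightharpoonup\check n$. Since $\tr C_f=1$,
\[
h^d|h^{-d}C_f-bI_K|^2\to q-2b+b^2\theta.
\]
\Cref{lem:smooth,lem:profile} therefore give
\begin{equation}\label{eq:two}
e\ge\En(n),\qquad q\ge\iint(n-b)_+^2+2b-b^2\theta.
\end{equation}
Put $\mathsf F(n)=\En(n)+\lambda\iint(n-b)_+^2$. The upper bound, \eqref{eq:norm} and \eqref{eq:two} yield $\mathsf F(n)\le\mathsf F(n_*)$.

On profiles, $\mathsf F(n)$ differs by a constant from
\[
\iint\big[4\pi^2(|\eta|^2-r^2)\,n+\lambda(n-b)_+^2\big]\,d\xi\,dy.
\]
For $|\eta|\ne r$, the bracket has the unique minimizer $n_*$ over $n\ge0$. Hence $n=n_*$, and both inequalities in \eqref{eq:two} are equalities. So $e=\En(n_*)$ and $\limsup\|k_h\|_2^2\le q=\|\check n_*\|_2^2$. Thus $k_h\to\check n_*$ strongly. Also $\|C_f\|\to0$, so \cref{lem:finish} applies. Formula \eqref{eq:s} follows from \eqref{eq:r}, \eqref{eq:sn} and
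\[
\int|\eta|^2n_*\,d\eta=\frac{d\,\omega_dr^{d+2}}{d+2}\Big(b+\frac{\beta r^2}{d+4}\Big).
\]

For the slope, keep $b$ fixed and put $t=\beta r^2/((d+2)b+\beta r^2)\in(0,1]$. Differentiating \eqref{eq:r} and \eqref{eq:s} gives
\[
\frac{\partial\log p}{\partial\log r}=d+2t,\qquad\frac{\partial\log s}{\partial\log r}=1-\frac{2t(1-t)}{d+4-2t}.
\]
The slope of $d\log s$ against $\log p$ is $d$ times the second expression divided by the first. It is less than $1$. It is at least $d/(d+2)$, because
\[
(d+2)\Big(1-\frac{2t(1-t)}{d+4-2t}\Big)-(d+2t)=\frac{2(d+4)(1-t)^2}{d+4-2t}\ge0.
\]
Equality holds exactly when $t=1$, that is, when $b=0$.

Finally, suppose that $K/K_\eps\not\to0$. Along a subsequence, $K/K_\eps\to\theta\in(0,\infty]$. Then $\score(J)-\log p(\mu)-\log K_\eps$ converges in probability to a strictly decreasing function of $p(\mu)$. For nonconstant $p$ this limit is not deterministic. The converse is \cref{thm:main}.
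\end{proof}

\subsection{Proof of \cref{thm:univ}}\label{proof:univ}

\begin{proof}
Put $h=K_\eps^{-1/d}$, so that $Kh^d\to\infty$.

{\bf Pairwise terms.}~For even probability densities $\varrho\in L^2(\R^d)$, let
\[
\mathsf e(\varrho)=4\pi^2\int|\zeta|^2\varrho\,d\zeta+\int\kappa_2(\check\varrho)\,dz.
\]
A minimizing sequence is tight and bounded in $L^2$. Along a subsequence it converges weakly to an even probability density, and its Fourier transforms converge pointwise. By lower semicontinuity and Fatou's lemma, the limit $\varrho_*$ is a minimizer. It is unique by strict convexity, and hence radial.

Put $t=p^{1/(d+2)}$. Every profile can be written as $n(y,\xi)=p\,t^{-d}\varrho_y(\eta/t)$, with $\varrho_y$ an even probability density. Then $\check n(y,z)=\check\varrho_y(tA^{-1/2}z)$. Since $p\,t^{-d}=t^2$,
\[
\En(n)+\Un(n)=\int_\Omega t^2\,\mathsf e(\varrho_y)\,dy.
\]
So $\En+\Un$ has the unique minimizer $n_*$ given by $\varrho_y=\varrho_*$. By \eqref{eq:sn},
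\[
s_{n_*}=a_\cD\,p^{1/(d+2)},\qquad a_\cD^2=\frac{4\pi^2}d\int|\zeta|^2\varrho_*\,d\zeta>0.
\]

Approximate $\varrho_*$, in $L^2$ and in $L^1((1+|\zeta|^2)d\zeta)$, by even continuous probability densities with compact support in $\R^d\setminus\{0\}$. Then \cref{lem:trial}(b) and \eqref{eq:kappa} give
\begin{equation}\label{eq:inf}
\inf\cL(\cdot,{\rm Id})\le h^d\big(\En(n_*)+\Un(n_*)+o(1)\big).
\end{equation}
In the other direction, \cref{lem:smooth}(c), \eqref{eq:kernel} and \eqref{eq:kappa} give
\begin{equation}\label{eq:low}
h^{-d}\cL\ge h^{-d}\cI+\iint\kappa_2(k_h).
\end{equation}
For near-optimal $f$, the kernel $k_h$ is thus bounded in $L^2$. Let $\check n$ be a weak limit. By \cref{lem:smooth,lem:profile} and convexity, the two terms on the right of \eqref{eq:low} have limits inferior at least $\En(n)$ and $\Un(n)$. Comparison with \eqref{eq:inf} gives
\[
n=n_*,\qquad h^{-d}\cI\to\En(n_*),\qquad\iint\kappa_2(k_h)\to\Un(n_*).
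\]
The functional $\iint(\kappa_2(k)-ck^2)$ is also weakly lower semicontinuous, so $\limsup\|k_h\|_2\le\|\check n_*\|_2$. Hence $k_h\to\check n_*$ strongly. Also $c\tr C_f^2\le\cD_\kappa(f)\to0$. \Cref{lem:finish} gives both claims, since $h=\eps^{2/(d+2)}$.

{\bf InfoNCE.}~Take $\kappa(\rho)=\tau(e^{\rho/\tau}-1)$, and put $w(V)=\E_We^{\ip{f(V)}{f(W)}/\tau}-1$. Then
\[
\cD_{\rm NCE}=\tau\,\E\log(1+w)\le\tau\,\E w=\cD_\kappa.
\]
There is $c_\tau\in(0,1]$ such that $\tau\log\E e^{Y/\tau}\ge\E Y+c_\tau\Var Y$ whenever $|Y|\le1$. Applying this conditionally on $V$ gives
\[
\cD_{\rm NCE}\ge|\E f|^2+c_\tau(\tr C_f^2-|\E f|^2)\ge c_\tau\tr C_f^2.
\]
By \eqref{eq:inf}, near-optimal encoders therefore have $\|C_f\|\to0$.

Write $w=w_1+w_2$, with $w_1=\ip{f(V)}{\E f}/\tau$. Then $\E w_1^2\le\|C_f\|\,\E w_1/\tau$ and $0\le w_2\le O(\|C_f\|)$. So $\E w^2=o(1)\,\E w$. Since $1+w\ge e^{-1/\tau}$, we have $\log(1+w)\ge w-O(w^2)$, and hence $\cD_{\rm NCE}\ge(1-o(1))\cD_\kappa$. Thus $f$ is near-optimal for $\cD_\kappa$, and the first case applies.

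{\bf SIGReg.}~The law of $\sqrt Ka_1$ is within $O(1/K)$ of $\mathcal N(0,1)$ in total variation \cite{df87}. So $\E_ae^{i\sqrt K\ip av}=e^{-|v|^2/2}+O(1/K)$, uniformly in $v\in\R^K$. Put $b_t(V)=e^{-t^2|f(V)|^2/2}$ and $d\varpi=\lambda e^{-t^2/2}dt$. Expanding the square gives, uniformly in $f$,
\begin{equation}\label{eq:sig}
\begin{split}
\cD_{\rm SIG}(f)=\int\Big[&(\E b_t-e^{-t^2/2})^2+t^2|\E\,b_tf|^2\\
&+\E\,b_t(V)b_t(W)\,\Xi\big(t^2\ip{f(V)}{f(W)}\big)\Big]d\varpi+O(1/K),
\end{split}
\end{equation}
where $\Xi(x)=e^x-1-x\ge0$. The error $O(1/K)$ is $o(h^d)$. For sphere-valued $f$, the integral equals $\cD_\kappa(f)$ for the admissible function
\[
\kappa(\rho)=\int e^{-t^2}(e^{t^2\rho}-1)\,d\varpi.
\]
Hence \eqref{eq:inf} holds for this loss too.

Let $f$ be near-optimal. All three terms in the integrand of \eqref{eq:sig} are nonnegative. Along a subsequence, then, $\E b_t\to e^{-t^2/2}$ for almost every $t$, and so for every $t$ by monotonicity in $|t|$. The continuity theorem for Laplace transforms gives $|f|\to1$ in probability. Choose $\delta\to0$ so that $E=\{\,||f|-1|\le\delta\}$ has probability tending to one. Let $g$ be the projection of $f$ onto the unit ball, and put $g'=g1_E$.

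Write $\cI(\cdot)$ for the prediction term of a given function. Projection onto a convex set is firmly nonexpansive, so $\cI(f)\ge\cI(g)+\cI(f-g)$. Also $\Xi(cx)\ge\Xi(x)$ for $c\ge1$. So the last term of \eqref{eq:sig} contributes at least $\E\kappa_2^\delta(\ip{g'(V)}{g'(W)})$, where
\[
\kappa_2^\delta(\rho)=\int e^{-t^2(1+\delta)^2}\,\Xi(t^2\rho)\,d\varpi.
\]
Since $(\kappa_2^\delta)''\to\kappa''>0$ uniformly on $[-1,1]$, we have $\kappa_2^\delta\ge(1-o(1))\kappa_2$. Let $k_h$ and $k_h'$ be the kernels of the smoothings of $g$ and $g'$. By \cref{lem:smooth}(c),
\[
h^{-d}\cL\ge h^{-d}\cI(g)+h^{-d}\cI(f-g)+(1-o(1))\iint\kappa_2(k_h')-o(1).
\]

Smoothing is a contraction and $\|g-g'\|_2\to0$. So $k_h-k_h'\to0$ in $L^1$ on bounded sets, and the two kernels have the same weak-$*$ limit $\check n$, which lies in $L^2$. As in the first case, comparison with \eqref{eq:inf} gives
\[
n=n_*,\qquad h^{-d}\cI(g)\to\En(n_*),\qquad k_h'\to\check n_*\ \text{in }L^2,\qquad\cI(f-g)=o(h^d).
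\]
Thus $k_h\to\check n_*$ in $L^1$ on bounded sets, and \cref{lem:finish} shows that $\bar J_g(\mu)$ has stretch $s_{n_*}/h$. By \eqref{eq:bessel}, $h^2\E|\bar J_f-\bar J_g|^2\le h^{-d}\cI(f-g)\to0$. So $\bar J_f(\mu)$ has the same stretch.
\end{proof}

\section{Implementation Details}

The estimator needs the same Jacobian and singular value decomposition as in \cite{source}. Average the Jacobian over views of the input, and sum the logarithms of its $d$ largest singular values. In the regime of \cref{thm:main}, subtract $\log(c_dK)$ to estimate the normalized log-density. In the regime of \cref{thm:univ}, multiply by $(d+2)/d$ to estimate it up to an additive constant. We have not tested these corrections on trained networks.

\end{document}
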